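# The Exact Price of an Uncalibrated Prediction

Claude

*Autonomous unpublished manuscript*

### What Globalized Adversarial Regret Optimization Can Promise in Advance

**Abstract.** Globalized Adversarial Regret Optimization (GARO) finds the decision that best tracks the optimal robust cost over a range of uncertainty radii. How well it will do is known only after it has been solved. We determine exactly what can be promised beforehand when worst-case costs are concave in the radius. We do so for every absolute and every relative rate function, for convex and nonconvex problems, and for a menu of any number $k$ of decisions. For the standard relative rate the answer is a Chebyshev polynomial: every convex problem admits $k$ decisions with relative regret at most $\alpha$ on $[\gamma_{\min},\gamma_{\max}]$ if and only if $\gamma_{\max}/\gamma_{\min}\le T_k(1+2\alpha)^2$. Without convexity the worst-case regret is exactly twice as large. The proof rests on a reverse triangle inequality along the path of robust solutions. It also settles a question of Magnanti and Stratila on piecewise-linear approximation, and yields a scheme for GARO whose error decays quadratically in the number of robust problems solved. For arbitrary nested uncertainty sets we give the sharp bound in every dimension.

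## 1 Introduction

Consider a decision $x\in X$ whose cost $f(x,p)\ge0$ depends on a parameter $p\in P$, of which only a prediction $p_0$ is available. With $P_\gamma=\{p\in P: d(p_0,p)\le\gamma\}$, define the worst-case cost, the oracle cost and the adversarial regret as

$$
v(x,\gamma):=\max_{p\in P_\gamma}f(x,p),\qquad v^\star(\gamma):=\min_{x\in X}v(x,\gamma),\qquad A(x,\gamma):=v(x,\gamma)-v^\star(\gamma).
$$

When the prediction error is only known to lie in a set $\Gamma$, Kurtz and van Parys (2026) propose to solve the case $k=1$ of

$$
\alpha_k:=\inf\Big\{\alpha\ge0\ :\ \exists\,x^1,\dots,x^k\in X \text{ with } \min_{j}A(x^j,\gamma)\le\alpha\,\phi(\gamma)\ \ \forall\gamma\in\Gamma\Big\}, \tag{1}
$$

where $\phi\ge 0$ is a rate function. Their optimal value is $\alpha_{garo}=\alpha_1$. A larger $k$ describes a planner who prepares a *menu* of decisions and picks from it once a radius has been agreed upon.

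### 1.1 From Optimality to Guarantees

Kurtz and van Parys stress that their formulation comes with no general bound on $\alpha_{garo}$. They prove $\alpha_{garo}\le1$ for the rate $\phi=v^\star$ when the cost is a distance, which is the factor two of Lepskii (1993). Otherwise the rate function is left to the modeler. We ask: *which guarantees can be promised for all decision problems at once?* The answer can be read off from the rate function and the set $\Gamma$.

**Absolute Rates.** Here $\phi$ is a fixed function, such as the power rate $(1+\gamma)^q$. The scale is set by a bound $L$ on the slope of worst-case costs. For example, with $q=2$ every convex problem has $\alpha_{garo}\le L/8$ on $\Gamma=[0,\infty)$.

**Relative Rates.** Here $\phi$ is a fixed function times $v^\star$, and no scale is needed. For $\phi=v^\star$, Lepskii's factor two holds for all convex problems precisely when the radii span a factor of at most $9$. Two decisions extend this range to $289$, and three to $9801$.

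These statements assume that worst-case costs are concave in the radius, and none of the constants can be improved.

### 1.2 Literature Review

Uncertainty sets of unknown size were studied by Chassein and Goerigk (2018a,b). They compute sets containing a robust solution for every size, as well as single solutions that do well on average over sizes.

Approximate menus are well studied in parametric and multiobjective optimization (Diakonikolas and Yannakakis 2008, Bazgan et al. 2022, Nemesch et al. 2026). The emphasis there is on polynomial size and running time, or on competing with the smallest menu of a given instance (Daskalakis et al. 2016). For sums of the largest coordinates of a vector in $\mathbb R^d$, menus of size $O(\varepsilon^{-1}\log d)$ achieve relative error $\varepsilon$, while a single solution may lose a factor $\Omega(\sqrt d)$ (Goel and Meyerson 2006, Gupta et al. 2023).

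That concavity improves $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$ is known for constant absolute error (Rote 1992, Giesen et al. 2012), and for relative error along the Lasso path (Mairal and Yu 2012). We do not claim this exponent as new. Our results are exact, for every $k$ and every error profile.

The closest work is that of Magnanti and Stratila (2012). They approximate a nonnegative nondecreasing concave function on $[1,\kappa]$ within a factor $1+\varepsilon$ by $1+\lceil\log_{(1+2\varepsilon)^2}\kappa\rceil$ affine pieces. They show that $\Omega(\varepsilon^{-1/2}\log\kappa)$ pieces can be necessary, and ask for tighter bounds. The constant $(1+\sqrt\kappa)/2$, which is our ratio for convex problems with $k=1$, already arises in their analysis of two tangents.

### 1.3 Contributions

- We give the exact worst-case value of (1) for every absolute rate function (Theorem 1). We characterize all attainable relative guarantees by a tridiagonal quadratic form (Theorem 2).
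- For the rate $\phi=v^\star$ we obtain a closed form (Theorem 3). It gives the exact number of pieces in the problem of Magnanti and Stratila (Corollary 1).
- For arbitrary nested uncertainty sets we find the sharp bound on $\alpha_{garo}$ in terms of the dimension and the growth of worst-case costs (Theorem 4).
- We show that $N$ robust problems suffice to approximate GARO with relative rate up to a factor $1+O(N^{-2})$ (Theorem 5). The discretization bound of Kurtz and van Parys is of order $N^{-1}$.

## 2 Conflicting Radii

Except in Section 3.4, we work under the following assumption.

**Assumption 1.** The set $X$ is nonempty and compact. The function $v$ is finite, nonnegative and lower semicontinuous in $x$. It is nondecreasing and concave in $\gamma\in[0,\infty)$.

Concavity holds whenever $P$ and $d(p_0,\cdot)$ are convex and $f$ is concave in $p$, because then $\lambda P_s+(1-\lambda)P_t\subseteq P_{\lambda s+(1-\lambda)t}$. This covers linear costs with norm balls or budgeted sets, and expected losses with Wasserstein or divergence balls.

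We call a problem *convex* if $X$ is convex and $v$ is convex in $x$. Let $\mathcal C_0$ be the class of all problems satisfying Assumption 1, and $\mathcal C_1$ the subclass of convex ones. An index $\chi\in\{0,1\}$ lets us treat both together.

### 2.1 Tangents and Conflicts

For each $t>0$ fix a robust solution $x_{rob}(t)\in\arg\min_x v(x,t)$. Let $\sigma_t\ge0$ be the right derivative of $v(x_{rob}(t),\cdot)$ at $t$. The *tangent* $\ell_t(\gamma):=v^\star(t)+\sigma_t(\gamma-t)$ satisfies

$$
0\le v^\star\le v(x_{rob}(t),\cdot)\le\ell_t\quad\text{on }[0,\infty). \tag{2}
$$

If worst-case costs are Lipschitz in $\gamma$, we define $\ell_0$ in the same way. For $s<t$, the affine function $\ell_s-\ell_t$ is nonpositive at $s$ and nonnegative at $t$. Hence

$$
\sigma_s\ge\sigma_t,\qquad \ell_s\le\ell_t\ \text{ on }[0,s],\qquad \ell_s\ge\ell_t\ \text{ on }[t,\infty). \tag{3}
$$

Fix a tolerance $e:\Gamma\to\mathbb R_+$. A function *serves* $\gamma$ if its value at $\gamma$ is at most $v^\star(\gamma)+e(\gamma)$. A decision $x$ serves $\gamma$ if $v(x,\cdot)$ does, and a menu serves $\gamma$ if one of its members does.

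For $s<t$ consider the gaps $g^-:=\ell_t(s)-\ell_s(s)$ and $g^+:=\ell_s(t)-\ell_t(t)$. We say that $s$ and $t$ are in *$\chi$-conflict* if

$$
g^->e(s),\qquad g^+>e(t),\qquad \big(g^--e(s)\big)\big(g^+-e(t)\big)>\chi\,e(s)e(t). \tag{4}
$$

A $0$-conflict means that neither tangent serves both radii. A $1$-conflict means that no convex combination of the two tangents does. Indeed, $(1-\lambda)\ell_s+\lambda\ell_t$ serves $s$ exactly when $\lambda g^-\le e(s)$, and serves $t$ exactly when $(1-\lambda)g^+\le e(t)$. Given the first two inequalities in (4), the third reads $e(s)/g^-<1-e(t)/g^+$. In particular, in a $1$-conflict some convex combination serves neither radius.

### 2.2 Chains of Conflicts

A *chain* is a sequence $t_0<\dots<t_k$ in $\Gamma$, and we write $h_i:=t_i-t_{i-1}$. Chains of conflicts are the only obstruction to small menus.

**Lemma 1.** Consider a problem in $\mathcal C_\chi$ whose tangents are defined on $\Gamma$. If no menu of size $k$ serves all of $\Gamma$, then there is a chain in which all consecutive radii are in $\chi$-conflict.

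*Proof.* The menus serving a given radius form a closed subset of the compact set $X^k$. So there are finitely many radii $\gamma_1<\dots<\gamma_N$ which no menu serves simultaneously.

For integer $\theta$ put $m_\theta=\ell_{\gamma_\theta}$ and $x_\theta=x_{rob}(\gamma_\theta)$. If $\chi=0$, let $\Theta=\{1,\dots,N\}$. If $\chi=1$, let $\Theta=[1,N]$ and interpolate $m_\theta$ and $x_\theta$ linearly between integers. In both cases $x_\theta\in X$ and $v(x_\theta,\cdot)\le m_\theta$.

By (3), the map $\theta\mapsto m_\theta(\gamma_i)$ is nonincreasing for $\theta\le i$ and nondecreasing for $\theta\ge i$. Thus $J_i=\{\theta: m_\theta\text{ serves }\gamma_i\}$ is a closed interval of $\Theta$ containing $i$. No $k$ points meet all these intervals. We apply the classical greedy rule: select the interval with the smallest right endpoint, discard all intervals containing that endpoint, and repeat. This selects at least $k+1$ pairwise disjoint intervals.

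It remains to show that $\gamma_i$ and $\gamma_j$ conflict when $i<j$ and $J_i\cap J_j=\emptyset$. For $\chi=0$ this is the statement that $j\notin J_i$ and $i\notin J_j$.

For $\chi=1$ choose $\theta\in(i,j)$ outside both intervals, say $\theta\in[l,l+1]$ with $i\le l<j$. The lines $m_l$ and $m_{l+1}$ agree at some $u\in[\gamma_l,\gamma_{l+1}]$. By (3), both $m_i(u)$ and $m_j(u)$ are at least their common value, which is $m_\theta(u)$. A convex combination of $m_i$ and $m_j$ serving both radii would lie strictly below $m_\theta$ at $\gamma_i$ and $\gamma_j$, and therefore at $u$. This is impossible. ∎

Conversely, every chain of conflicts is a true obstruction in some problem with two variables and one uncertain parameter. The proof is in Appendix A.

**Lemma 2.** Let $0\le t_0<\dots<t_k$ and $e_0,\dots,e_k\ge0$. Let $\ell^0,\dots,\ell^k$ be affine functions such that $\ell^0(0)\ge0$ and $\ell^k$ is nondecreasing. Suppose that for every $i\geq 1$ the gaps

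$$
g_i^-=\ell^i(t_{i-1})-\ell^{i-1}(t_{i-1}),\qquad g_i^+=\ell^{i-1}(t_i)-\ell^i(t_i)
$$

satisfy (4) with tolerances $e_{i-1}$ and $e_i$. Then there is a problem in $\mathcal C_\chi$ in which

1. every $v(x,\cdot)$ is affine, with slope at most that of $\ell^0$;
2. $v^\star(t_i)=\ell^i(t_i)$ for all $i$;
3. no decision satisfies $A(x,t_i)\le e_i$ for two different indices $i$.

In particular, no menu of size $k$ serves $t_0,\dots,t_k$.

## 3 Performance Guarantees Across Rate Functions

In Theorems 1 and 2, $\Gamma$ is any set with more than $k$ elements. The rate function need not be monotone or continuous.

### 3.1 Absolute Rates

For $\Gamma\subseteq[0,\infty)$ and $\phi:\Gamma\to\mathbb R_+$, define the following infimum over chains:

$$
\Lambda:=\inf_{t_0<\dots<t_k}\ \sum_{i=1}^k\frac{w_i}{h_i},\qquad w_i:=\phi(t_{i-1})+\phi(t_i)+2\chi\sqrt{\phi(t_{i-1})\phi(t_i)}.
$$

**Theorem 1.** Let $L>0$. Over all problems in $\mathcal C_\chi$ whose worst-case costs are $L$-Lipschitz in $\gamma$, the supremum of $\alpha_k$ equals $L/\Lambda$, where $L/0=\infty$.

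*Proof.* Suppose that $\alpha$ is infeasible in (1), and apply Lemma 1 with $e=\alpha\phi$. Along the resulting chain, (4) and the inequality of arithmetic and geometric means give

$$
(\sigma_{t_{i-1}}-\sigma_{t_i})\,h_i=g^-+g^+>\alpha w_i .
$$

Dividing by $h_i$ and summing yields $L\ge\sigma_{t_0}-\sigma_{t_k}>\alpha\Lambda$. Hence $\alpha_k\le L/\Lambda$.

Conversely, let $\alpha\Lambda<L$. Choose a chain and $\eta>0$ with $\sum_i(\alpha w_i+2\eta)/h_i\le L$. Put $e_i=\alpha\phi(t_i)$ and $\ell^0(\gamma)=L\gamma$. Define $\ell^1,\dots,\ell^k$ successively by prescribing the gaps

$$
g_i^-=e_{i-1}+\chi\sqrt{e_{i-1}e_i}+\eta,\qquad g_i^+=e_i+\chi\sqrt{e_{i-1}e_i}+\eta .
$$

These satisfy (4). The slope drops by $(\alpha w_i+2\eta)/h_i$ in step $i$, so $\ell^k$ is nondecreasing. Lemma 2 gives an $L$-Lipschitz problem in which $\alpha$ is infeasible. ∎

> **Example 1 (Power Rates).** For $\phi=1$ on an interval of length $\Delta$, equidistant chains are optimal and the worst case is $L\Delta/(2(1+\chi)k^2)$.
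>
> Now take convex problems, $\Gamma=[0,\infty)$ and $\phi(\gamma)=(1+\gamma)^q$. Rapidly growing chains show that $\Lambda=0$ for $q<1$, so nothing can be promised. For $q=1$ every summand exceeds one and all can be made close to one, so the worst case is $L/k$.
>
> For $q=2$ the sum is homogeneous of degree one in the numbers $1+t_i$. Its infimum $\Lambda_k$ thus satisfies $\Lambda_0=0$ and
> $$\Lambda_k=\min_{z>1}\Big\{\frac{(z+1)^2}{z-1}+z\Lambda_{k-1}\Big\}=\big(\sqrt{1+\Lambda_{k-1}}+2\big)^2-1 .$$
> The worst case is therefore $L/(4k(k+1))$.
>
> The proof uses $L$ only to bound $\sigma_{t_0}$, which is at most $\sigma_0$. In uncertain linear regression, where $v(x,\gamma)=\|A_0x-b\|+\gamma\|x\|$, the quadratic rate hence always gives $\alpha_{garo}\le\|x_{nom}\|/8$ for any nominal solution $x_{nom}$.

### 3.2 Relative Rates

Let now $\Gamma\subseteq(0,\infty)$ and $e=a\,v^\star$ for a profile $a:\Gamma\to\mathbb R_+$. If $v^\star(t)=0$ for some $t>0$, then (2) forces $\ell_t=0$, and $x_{rob}(t)$ is optimal at every radius. We disregard this trivial case, so that all tangents are positive on $(0,\infty)$.

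For $0<s<t$ define the *separation* $D(s,t)\ge0$ through the cross ratio

$$
\cosh^2D(s,t):=\frac{\ell_s(t)\,\ell_t(s)}{\ell_t(t)\,\ell_s(s)}=\big(1+(t-s)y_s\big)\big(1-(t-s)y_t\big),\qquad y_t:=\frac{\sigma_t}{v^\star(t)}. \tag{5}
$$

By (2), the cross ratio is at least one and $0\le y_t\le1/t$. It follows that

$$
\cosh D(s,t)\le\sqrt{t/s}. \tag{6}
$$

**Lemma 3.** If $s<t$ are in $\chi$-conflict for $e=av^\star$, then

$$
\cosh D(s,t)>c(s,t):=\sqrt{(1+a(s))(1+a(t))}+\chi\sqrt{a(s)a(t)} .
$$

*Proof.* Write $\ell_t(s)/\ell_s(s)=1+a(s)+\xi$ and $\ell_s(t)/\ell_t(t)=1+a(t)+\xi'$. By (4), we have $\xi,\xi'>0$ and $\xi\xi'>\chi a(s)a(t)$. The Cauchy–Schwarz inequality gives $\cosh D(s,t)\ge\sqrt{(1+a(s))(1+a(t))}+\sqrt{\xi\xi'}$. ∎

With a chain we associate the numbers $c_i=c(t_{i-1},t_i)$ and the quadratic form

$$
Q(z):=\frac{z_0^2}{t_0}+\sum_{i=1}^k\frac{z_{i-1}^2-2c_iz_{i-1}z_i+z_i^2}{h_i},\qquad z\in\mathbb R^{k+1}.
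$$

**Theorem 2.** The following statements are equivalent.

1. Every problem in $\mathcal C_\chi$ has a menu of size $k$ with $\min_jA(x^j,\gamma)\le a(\gamma)v^\star(\gamma)$ for all $\gamma\in\Gamma$.
2. There is no chain in $\Gamma$ for which $Q$ is positive definite.

*Proof.* Suppose that the first statement fails for some problem. Take the chain from Lemma 1 and abbreviate $y_i=y_{t_i}$. By telescoping,

$$
Q(z)=\Big(\frac1{t_0}-y_0\Big)z_0^2+y_kz_k^2+\sum_{i=1}^k\frac{(1+h_iy_{i-1})z_{i-1}^2-2c_iz_{i-1}z_i+(1-h_iy_i)z_i^2}{h_i}.
$$

The first two terms are nonnegative. By (5) and Lemma 3, each summand is positive definite in $(z_{i-1},z_i)$. Hence $Q$ is positive definite.

Conversely, let $Q$ be positive definite for some chain. It stays so when each $c_i$ is replaced by $c_i'=c_i+\eta$ for a small $\eta>0$. Eliminate $z_0,z_1,\dots$ in turn from the perturbed form. The pivots are $y_0+1/h_1,\dots,y_{k-1}+1/h_k$ and $y_k$, where now

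$$
y_0=1/t_0,\qquad (1+h_iy_{i-1})(1-h_iy_i)=(c_i')^2 .
$$

All pivots are positive. Put $a_i=a(t_i)$ and $\omega_i=\sqrt{(1+a_i)/(1+a_{i-1})}$. Define positive numbers $r_i$ and lines $\ell^i$ by

$$
r_0=1,\qquad r_i=\frac{r_{i-1}(1+h_iy_{i-1})}{c_i'\,\omega_i},\qquad \ell^i(\gamma)=r_i\big(1+y_i(\gamma-t_i)\big).
$$

Then $\ell^0(0)=0$ and $\ell^k$ is increasing. Moreover, $\ell^{i-1}(t_i)=r_ic_i'\omega_i$ and $\ell^i(t_{i-1})=r_{i-1}c_i'/\omega_i$. With $e_i=a_ir_i$ we obtain

$$
g_i^+-e_i=r_i\omega_i\big(\chi\sqrt{a_{i-1}a_i}+\eta\big),\qquad g_i^--e_{i-1}=\frac{r_{i-1}}{\omega_i}\big(\chi\sqrt{a_{i-1}a_i}+\eta\big).
$$

So (4) holds, and Lemma 2 provides a problem violating the first statement. ∎

For $k=1$, the form is positive definite exactly when $c_1^2<t_1/t_0$. Thus GARO can promise the profile $a$ for all convex problems if and only if

$$
\operatorname{arsinh}\sqrt{a(s)}+\operatorname{arsinh}\sqrt{a(t)}\ \ge\ \operatorname{arcosh}\sqrt{t/s}\qquad\text{for all } s<t \text{ in }\Gamma .
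$$

This is the exact trade-off between doing well when the prediction is accurate and doing well when it is not.

> **Example 2 (No Bound on the Error).** Let $\Gamma=[\gamma_{\min},\infty)$ and $a(\gamma)=\alpha\gamma/\gamma_{\min}$, and normalize $\gamma_{\min}=1$. The condition $c(s,t)\ge\sqrt{t/s}$ becomes
> $$\sqrt{(1+\alpha s)(\alpha+1/t)}+\chi\alpha\sqrt s\ \ge\ 1/\sqrt s .$$
> It is tightest at $s=1$ and $t\to\infty$, where it reads $\sqrt{\alpha(1+\alpha)}+\chi\alpha\ge1$. Every convex problem therefore has a single decision with
> $$A(x,\gamma)\le\frac{\gamma}{3\gamma_{\min}}\,v^\star(\gamma)\qquad\forall\gamma\ge\gamma_{\min},$$
> and the constant $1/3$ is optimal. Without convexity the optimal constant is $(\sqrt5-1)/2$.

### 3.3 The Oracle-Cost Rate

For a constant profile the worst chain can be found explicitly. The reason is that separations are superadditive.

**Lemma 4.** For $0<s<u<t$ we have $D(s,t)\ge D(s,u)+D(u,t)$.

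*Proof.* Write $(\gamma_1,\gamma_2,\gamma_3)=(s,u,t)$, and let

$$
M_{ij}=\ell_{\gamma_i}(\gamma_j)/v^\star(\gamma_j),\qquad C_{ij}=\sqrt{M_{ij}M_{ji}} .
$$

Then $C_{ij}=\cosh D(\gamma_i,\gamma_j)$ for $i<j$. The matrix $M$ has unit diagonal. It is singular, because three affine functions are linearly dependent. Expanding its determinant gives

$$
C_{12}^2+C_{23}^2+C_{13}^2-1=M_{12}M_{23}M_{31}+M_{13}M_{32}M_{21}\ge2C_{12}C_{23}C_{13},
$$

which rearranges to

$$
(C_{13}-C_{12}C_{23})^2\ge(C_{12}^2-1)(C_{23}^2-1). \tag{7}
$$

A ratio of positive affine functions is constant or strictly monotone. The ratio $\ell_s/\ell_u$ is at most one at $s$ and at least one at $u$, so it is nondecreasing. Comparing its values at $u$ and $t$ gives $M_{13}\ge M_{12}M_{23}$. Likewise $\ell_u/\ell_t$ is nondecreasing, and comparing its values at $s$ and $u$ gives $M_{31}\ge M_{32}M_{21}$.

Hence $C_{13}\ge C_{12}C_{23}$. Taking square roots in (7) now yields

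$$
C_{13}\ge C_{12}C_{23}+\sqrt{(C_{12}^2-1)(C_{23}^2-1)}=\cosh\big(D(s,u)+D(u,t)\big). \qquad ∎
$$

Although we do not use it, there is a geometric reading. If $\ell_t$ is proportional to $\gamma+b_t$, then

$$
\sinh^2D(s,t)=\frac{(t-s)(b_t-b_s)}{(s+b_s)(t+b_t)}.
$$

Lemma 4 is the reverse triangle inequality of the Lorentzian metric $d\gamma\,db/(\gamma+b)^2$. Metrics of this kind were introduced in optimal transport by Kim and McCann (2010).

**Theorem 3.** Let $\phi=v^\star$ and $\Gamma=[\gamma_{\min},\gamma_{\max}]$ with $0<\gamma_{\min}<\gamma_{\max}$. Put $\kappa=\gamma_{\max}/\gamma_{\min}$ and $S=\operatorname{arcosh}\sqrt\kappa$. Every problem in $\mathcal C_\chi$ satisfies

$$
\alpha_k\ \le\ \frac{\cosh\big(D(\gamma_{\min},\gamma_{\max})/k\big)-1}{1+\chi}\ \le\ \frac{\cosh(S/k)-1}{1+\chi}, \tag{8}
$$

and some problem in $\mathcal C_\chi$ attains equality throughout. Consequently, $\alpha_k\le\alpha$ holds on all of $\mathcal C_\chi$ if and only if

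$$
\kappa\le T_k\big(1+(1+\chi)\alpha\big)^2,
$$

where $T_k$ is the Chebyshev polynomial defined by $T_k(\cosh\theta)=\cosh k\theta$.

*Proof.* If $\alpha$ is infeasible, Lemmas 1 and 3 give a chain with $\cosh D(t_{i-1},t_i)>1+(1+\chi)\alpha$ for all $i$. By Lemma 4 and (6),

$$
k\operatorname{arcosh}\big(1+(1+\chi)\alpha\big)<\sum_{i=1}^kD(t_{i-1},t_i)\le D(\gamma_{\min},\gamma_{\max})\le S .
$$

This proves (8).

For equality, put $\theta_i=iS/k$ and $\bar\gamma=\sqrt{\gamma_{\min}\gamma_{\max}}$, and define

$$
t_i=\bar\gamma\,\frac{\cosh\theta_i}{\cosh(S-\theta_i)},\qquad \ell^i(\gamma)=\sinh\theta_i+\frac{\gamma}{\bar\gamma}\sinh(S-\theta_i),\qquad i=0,\dots,k. \tag{9}
$$

The radii increase from $t_0=\gamma_{\min}$ to $t_k=\gamma_{\max}$. Also $\ell^0(0)=0$ and $\ell^k$ is constant. The addition formulas give

$$
\ell^j(t_i)=\frac{\sinh S}{\cosh(S-\theta_i)}\,\cosh(\theta_i-\theta_j).
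$$

With $\delta=\cosh(S/k)-1$, the gaps are thus $g_i^+=\delta\,\ell^i(t_i)$ and $g_i^-=\delta\,\ell^{i-1}(t_{i-1})$. For $e_i=\alpha\ell^i(t_i)$, condition (4) holds whenever $(1+\chi)\alpha<\delta$. The problem built in Lemma 2 depends only on the lines, so all these $\alpha$ are infeasible in it. ∎

Convexity therefore halves the worst-case regret, for every $k$ and $\kappa$. For a single decision, the worst ratio $1+\alpha_{garo}$ is $(1+\sqrt\kappa)/2$ with convexity and $\sqrt\kappa$ without. The middle term of (8) is a bound for the instance at hand, and it requires only the two robust solutions at the ends of $\Gamma$.

| | $k=1$ | $k=2$ | $k=3$ | $k=5$ | $k=10$ |
|---|---|---|---|---|---|
| $\kappa=10$ | 1.08 | 0.22 | 0.095 | 0.033 | 0.008 |
| $\kappa=10^2$ | 4.50 | 0.67 | 0.27 | 0.092 | 0.023 |
| $\kappa=10^4$ | 49.5 | 3.05 | 1.00 | 0.31 | 0.072 |

*Table 1: Worst-case relative adversarial regret of convex problems, rounded from (8).*

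> **Example 3.** For $k=2$ and $\Gamma=[1,289]$, the lines (9) are proportional to $6\gamma$, $17+\gamma$ and $102$. They are optimal at the radii $1$, $17$ and $289$, respectively. At each of these radii the neighboring lines cost three times the optimum. Two decisions therefore lose a factor three, or a factor two if convex combinations are allowed.

Theorem 3 also answers the question of Magnanti and Stratila (2012). The proof is in Appendix B.

**Corollary 1.** Let $\kappa>1$ and $\varepsilon>0$. Consider the smallest $k$ such that every nonnegative nondecreasing concave $F$ on $\mathbb R_+$ admits a function $\hat F$ with at most $k$ affine pieces and $F\le\hat F\le(1+\varepsilon)F$ on $[1,\kappa]$. This number equals

$$
\left\lceil\frac{\operatorname{arcosh}\sqrt\kappa}{\operatorname{arcosh}(1+2\varepsilon)}\right\rceil .
$$

For $\kappa=10^4$ and $\varepsilon=0.01$ this gives $27$ pieces, against $234$ from their bound. By rescaling $\hat F$, the two-sided version follows on replacing $1+\varepsilon$ with $(1+\varepsilon)^2$.

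### 3.4 Arbitrary Nested Sets

GARO is defined for any nested family of sets, and then concavity in $\gamma$ may fail. Assumption 1 implies that no worst-case cost grows by more than the factor $\gamma_{\max}/\gamma_{\min}$ across $\Gamma$. We now retain only such a growth bound. The dimension of the decision then matters.

**Theorem 4.** Let $X$ be a compact convex set of dimension $n$, and let $v$ be positive, and continuous and convex in $x$. Suppose that $v(x,s)\le v(x,t)\le\kappa\,v(x,s)$ for all $x\in X$ and $s<t$ in $\Gamma$, where $\kappa>1$. Then, for $\phi=v^\star$,

$$
1+\alpha_{garo}\ \le\ B_n:=\frac1{n+1}\sum_{j=0}^n\kappa^{j/(n+1)} .
$$

Equality is attained for every $n$ and $\kappa$ by a problem with linear costs.

*Proof.* Put $J=n+1$. The sets $\{x\in X: v(x,\gamma)\le B_nv^\star(\gamma)\}$ are compact and convex. By Helly's theorem, it suffices to treat $J$ radii $\gamma_1\le\dots\le\gamma_J$.

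Let $r_i=v^\star(\gamma_i)$. Let $K_{ij}=1$ for $j\le i$ and $K_{ij}=\kappa$ for $j>i$, so that $v(x_{rob}(\gamma_i),\gamma_j)\le K_{ij}r_i$. A convex combination of these robust solutions then has cost ratio at most

$$
V=\min_\lambda\max_j\sum_i\lambda_iK_{ij}r_i/r_j
$$

at all $J$ radii, where $\lambda$ ranges over probability vectors. By the minimax theorem there is a probability vector $\mu$ with $r_iN_i\ge V$ for $i=1,\dots,J$, where

$$
N_i=\sum_{j\le i}\frac{\mu_j}{r_j}+\kappa\sum_{j>i}\frac{\mu_j}{r_j},\qquad i=0,\dots,J.
$$

We have $r_i(N_{i-1}-N_i)=(\kappa-1)\mu_i$ and $N_0=\kappa N_J$. The inequality of arithmetic and geometric means gives

$$
\kappa-1=\sum_{i=1}^Jr_i(N_{i-1}-N_i)\ge V\sum_{i=1}^J\Big(\frac{N_{i-1}}{N_i}-1\Big)\ge VJ(\kappa^{1/J}-1).
$$

This is the claim $V\le B_n$.

For equality, let $X$ be the probability simplex in $\mathbb R^J$, $f(x,p)=x^\top p$ and $\Gamma=\{1,\dots,J\}$. Take $P_j=\{p^1,\dots,p^j\}$ with $p^j_i=K_{ij}\kappa^{i/J}$. Then $v(x,j)=x^\top p^j$ satisfies the hypotheses, and $v^\star(j)=\kappa^{j/J}$. For fixed $i$, the ratios $p_i^j/v^\star(j)$ run through $1,\kappa^{1/J},\dots,\kappa^{n/J}$. So for every $x$, the average of $v(x,j)/v^\star(j)$ over $j$ equals $B_n$. ∎

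The bound increases from $B_1=(1+\sqrt\kappa)/2$ to the logarithmic mean $(\kappa-1)/\ln\kappa$ as $n\to\infty$. By Theorem 3, concavity in the radius makes every dimension as benign as dimension one.

## 4 Solution Methods

Separations also control the work needed to compute good decisions. We return to the setting of Theorem 3, without assuming convexity. Our primitive is a robust solver that returns $x_{rob}(t)$ and the tangent $\ell_t$.

The refinement rule below is that of Eisner and Severance (1976). Rote (1992) analyzed rules of this type for absolute error, and our count is a relative-error counterpart of his.

> **Algorithm 1.** Input: $\varepsilon>0$.
> 1. Solve the robust problem at both radii in $G=\{\gamma_{\min},\gamma_{\max}\}$.
> 2. While two neighbors $s<t$ in $G$ are in $1$-conflict for $e=\varepsilon v^\star$, solve the robust problem at the point $u\in(s,t)$ where $\ell_s(u)=\ell_t(u)$, and add $u$ to $G$.
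> 3. Return $G$ and the piecewise affine interpolant $\hat v$ of $v^\star$ on $G$.

**Theorem 5.** Let $\psi=\operatorname{arsinh}\sqrt\varepsilon$. Under Assumption 1, Algorithm 1 solves at most $\max\{2,\lceil D(\gamma_{\min},\gamma_{\max})/\psi\rceil\}$ robust problems, and

$$
\hat v\ \le\ v^\star\ \le\ \min_{t\in G}v(x_{rob}(t),\cdot)\ \le\ (1+\varepsilon)\hat v\qquad\text{on }\Gamma. \tag{10}
$$

*Proof.* Since $\cosh2\psi=1+2\varepsilon$, Lemma 3 shows that every conflicting pair has separation greater than $2\psi$.

Suppose that $(s,t)$ is split at $u$ and that $(u,t)$ is again in conflict. Then $\ell_s(u)=\ell_t(u)>(1+\varepsilon)v^\star(u)$ by (4). Hence $\cosh^2D(s,u)>1+\varepsilon$, that is, $D(s,u)>\psi$. Symmetrically, a conflict of $(s,u)$ implies $D(u,t)>\psi$. By Lemma 4, a conflicting part has separation less than $D(s,t)-\psi$, so the splitting has finite depth.

We show by induction on this depth that a conflicting pair $(s,t)$ is eventually divided into fewer than $D(s,t)/\psi$ intervals. If neither part conflicts, there are two intervals and $D(s,t)>2\psi$. Otherwise, each part yields fewer intervals than its own separation divided by $\psi$. For a conflicting part this is the induction hypothesis. A part without conflict yields one interval, and its separation exceeds $\psi$ because the other part conflicts. Adding the two bounds with Lemma 4 completes the induction and gives the count.

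The first inequality in (10) holds because $v^\star$ is concave, and the second by definition. For final neighbors $s<t$, some convex combination of $\ell_s$ and $\ell_t$ is at most $(1+\varepsilon)\hat v$ at $s$ and $t$, and hence on $[s,t]$. So is $\min\{\ell_s,\ell_t\}$, and (2) gives the last inequality. ∎

By Theorem 3, some convex problems require a menu of $\lceil S/(2\psi)\rceil$ decisions, however it is computed. Algorithm 1 never solves more than twice that many robust problems.

The interpolant also approximates GARO itself. Extend its pieces to affine functions $m_1,\dots,m_{|G|-1}$, so that $\hat v=\min_im_i$ on $\Gamma$, and consider

$$
\begin{array}{rl}
\hat\alpha:=\displaystyle\min_{x\in X,\ \alpha\ge0}&\alpha\\
\text{s.t.}&v(x,\gamma)\le(1+\alpha)\,m_i(\gamma)\quad\forall\gamma\in\Gamma,\ \ i=1,\dots,|G|-1 .
\end{array}
$$

Each constraint bounds the worst-case cost by an affine function of the radius, as in robust satisficing (Long et al. 2023). Checking it means maximizing a concave function of one variable, whereas separation in GARO involves a difference of concave functions.

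By (10), every feasible point is feasible in GARO, and

$$
1+\alpha_{garo}\le1+\hat\alpha\le(1+\varepsilon)(1+\alpha_{garo}).
$$

With a budget of $N\ge2$ robust problems we may take $\varepsilon=\sinh^2(S/N)=O(N^{-2})$. No Lipschitz constant is involved.

## 5 Conclusion

We determined which guarantees GARO can give before a problem is solved. When worst-case costs are concave in the radius, chains of conflicting radii are the only obstruction. This leads to exact answers for all absolute and relative rate functions and all menu sizes. With the oracle-cost rate, a single decision may lose a factor of order $\sqrt\kappa$, while about $\ln(4\kappa)/(4\sqrt\alpha)$ decisions bring the relative regret of a convex problem down to a small $\alpha$.

These are worst-case results, and particular problem classes may admit better ones. We have determined the number of robust problems needed to compute a menu only up to a factor two. The case of several unknown radii is also left open.

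## A Supporting Results on Hard Instances

*Proof of Lemma 2.* The affine function $\ell^i-\ell^{i-1}$ is positive at $t_{i-1}$ and negative at $t_i$. It is therefore decreasing and vanishes at some $u_i\in(t_{i-1},t_i)$. So the slopes of $\ell^0,\dots,\ell^k$ decrease, their intercepts increase, and all coefficients are nonnegative.

Take $P=\mathbb R_+$, $p_0=0$, $d(p_0,p)=|p-p_0|$ and $f(x,p)=x_1+x_2p$. Let $X$ be the set of the $k+1$ pairs (intercept, slope) if $\chi=0$, and its convex hull if $\chi=1$. Then $v(x,\gamma)=x_1+x_2\gamma$. The problem lies in $\mathcal C_\chi$, and the first claim holds.

Put $u_0=0$ and $u_{k+1}=\infty$. For $\gamma$ between $u_i$ and $u_{i+1}$, the sequence $j\mapsto\ell^j(\gamma)$ is nonincreasing up to $j=i$ and nondecreasing afterwards. Hence $v^\star=\ell^i$ there, which gives the second claim. For the third we distinguish two cases.

**Case $\chi=0$.** The difference $\ell^j(t_i)-\ell^i(t_i)$ is at least $g_i^+$ for $j<i$, and at least $g_{i+1}^-$ for $j>i$. Both exceed $e_i$, so only $\ell^i$ serves $t_i$.

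**Case $\chi=1$.** By the observation following (4), some convex combination $m_i$ of $\ell^{i-1}$ and $\ell^i$ serves neither $t_{i-1}$ nor $t_i$. It satisfies $m_i(u_i)=v^\star(u_i)$. The slopes $\tau_i$ of these lines are nonincreasing in $i$.

Every $x\in X$ has $v(x,u_i)\ge m_i(u_i)$. If $x$ serves $t_{i-1}$, then $v(x,t_{i-1})<m_i(t_{i-1})$, and so $x_2>\tau_i$. If $x$ serves $t_i$, then similarly $x_2<\tau_i$. A decision serving both $t_i$ and $t_j$ with $i<j$ would thus satisfy $\tau_{i+1}<x_2<\tau_j\le\tau_{i+1}$, a contradiction. ∎

## B Supporting Results on Piecewise-Linear Approximation

*Proof of Corollary 1.* Let $X$ be the closed convex hull of the pairs (intercept, slope) of the supporting lines of $F$ at points of $[1,\kappa]$. These pairs lie in $[0,F(\kappa)]\times[0,F(1)]$, so $X$ is compact. The costs $v(x,\gamma)=x_1+x_2\gamma$ define a problem in $\mathcal C_1$ with $v^\star=F$ on $[1,\kappa]$. If $k\operatorname{arcosh}(1+2\varepsilon)\ge S$, Theorem 3 provides $k$ lines whose minimum is a suitable $\hat F$.

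Now let $k\operatorname{arcosh}(1+2\varepsilon)<S$, and take $F=\min_i\ell^i$ with the lines (9). Condition (4) holds with $\chi=1$ and $e_i=\varepsilon F(t_i)$. Suppose that $\hat F\le(1+\varepsilon)F$ has at most $k$ pieces, where continuity is not required. One piece contains two consecutive radii $t_{i-1}$ and $t_i$. In the notation of Appendix A, this piece lies strictly below $m_i$ at both radii. Hence $\hat F(u_i)<m_i(u_i)=F(u_i)$, so $\hat F$ does not majorize $F$. ∎
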